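# Convergence to Approximate Wardrop Equilibria with Polynomially Many Memoryless Agents

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fischer, Räcke and Vöcking showed that a continuum of imitating agents quickly learns a single-commodity Wardrop equilibrium. They asked whether a polynomial number of agents can explore an exponentially large strategy space. We show that they can, in every directed network and for any number of commodities, provided that the latency functions have bounded relative slope and the average equilibrium latency is positive.

In our policy an agent stores only its route. It samples four agents and compares travel times, including arrival times at one intermediate node. The population reaches states in which all but an $\epsilon$-fraction of every commodity have their equilibrium latency, up to $\epsilon$ times the average equilibrium latency. The numbers of agents and rounds are polynomials, of high degree, in the number of edges, the relative slope, $1/\epsilon$, and the inverse of the smallest demand. They do not depend on the magnitudes of the latencies. From a suitably spread initial state, better responses alone suffice. With rare exploration, any initial state will do.

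We also prove superpolynomial lower bounds for policies that improve one route at a time by oblivious mutation, and for memoryless selfish agents with limited feedback who all start on one path. For arbitrary set systems in place of networks, the randomized Strong Exponential Time Hypothesis rules out a polynomial solution by agents with bounded memory, samples and computation.

**Keywords:** adaptive routing, Wardrop equilibria, finite populations, exploration

## 1. INTRODUCTION

The Wardrop equilibrium [17] is the standard prediction for selfish traffic. The prediction is credible only if simple agents can find the equilibrium in reasonable time. Fischer, Räcke and Vöcking [11] explained how this can happen. Agents occasionally try a uniformly random path, and otherwise they imitate faster agents. Exploration puts a tiny share of the traffic on a good path, and imitation multiplies that share until it matters.

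This explanation needs an enormous population. A network with $m$ edges can have $2^{\Omega(m)}$ paths, and then the tiny share is far less than one agent. The last open problem of [11] asks whether polynomially many agents can do the exploring in a distributed way.

An agent with enough memory could survey the network alone. We therefore keep the feature that makes the model of [11] interesting: an agent remembers nothing except its current route. Whatever the population knows must be stored in the routes that its members use, and selfish agents abandon slow routes.

We show that such a population can still find an approximate equilibrium, once an agent may copy the beginning of another agent's route. This holds even if every move is a better response and no agent ever learns the numerical value of a latency.

### 1.1 The Model

#### 1.1.1 Networks and agents

We are given a directed graph with $m$ edges and $k$ commodities. Commodity $i$ has a source $s_i$, a sink $t_i\ne s_i$, and a subgraph $G_i$ that it may use. After deleting useless edges, we may assume that no edge of $G_i$ leaves $t_i$, that every node and edge of $G_i$ lies on an $s_i$–$t_i$ walk, and that every edge belongs to some $G_i$.

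There are $n$ agents of weight $1/n$, of which $r_in$ belong to commodity $i$. Each agent uses a *route*, which is an $s_i$–$t_i$ walk of a form specified in Section 2. Every simple $s_i$–$t_i$ path is a route, and in an acyclic network there are no others. In general a route traverses each edge at most twice.

A *state* assigns a route to each agent. The load $f_e\in[0,2]$ is the number of traversals of $e$ divided by $n$. We also write $f$ for the state itself.

#### 1.1.2 Latencies and relative slope

Edge $e$ has a continuous non-decreasing latency function $\ell_e:[0,1]\to\mathbb R_{\ge0}$, which we continue by the constant $\ell_e(1)$ beyond $1$. The latency $\ell_X$ of a walk $X$ is the sum of $\ell_e(f_e)$ over its edges, counted with multiplicity. Let $\mathrm{dist}_i(f)$ be the least latency of any $s_i$–$t_i$ path in $G_i$, used or not.

We assume *relative slope* $d\ge1$, meaning that $\ell_e(\sigma x)\le\sigma^d\ell_e(x)$ for all $\sigma\ge1$. This is the integrated form of the condition $x\ell_e'(x)\le d\,\ell_e(x)$ of [11]. It holds for polynomials of degree at most $d$ with non-negative coefficients.

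**Fact 1.** *Let $c\ge0$ be non-decreasing with relative slope $d$. Then $x\,c(x)\le(d+1)\int_0^xc$. If moreover $c\le1$, then $|c(y)-c(x)|\le d\,|y-x|/x$ for all $x>0$ and $y\ge0$.*

*Proof.* For $0\le a\le b$ with $b>0$ we have $c(a)\ge(a/b)^dc(b)$. Integrating over $a$ gives the first claim. If $c\le1$, then $c(b)-c(a)\le1-(a/b)^d\le d(b-a)/b$. Apply this with $\{a,b\}=\{x,y\}$. □

#### 1.1.3 Equilibria

Wardrop equilibria are the fractional flows with demands $r_i$ that minimize the potential
$$\Phi(f)=\sum_e\int_0^{f_e}\ell_e(x)\,dx$$
of Beckmann, McGuire and Winsten [4]. Fix an equilibrium $f^*$ on simple paths. All paths that it uses for commodity $i$ have latency $L_i^*=\mathrm{dist}_i(f^*)$. Put $\Phi^*=\Phi(f^*)$ and $\bar\ell^*=\sum_ir_iL_i^*$. Monotonicity and Fact 1 give
$$\Phi^*\le\bar\ell^*\le(d+1)\Phi^*.\tag{1}$$
We assume throughout that $\Phi^*>0$.

**Definition 1.** A state $f$ is *$\epsilon$-close* if both of the following hold.

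1. In every commodity $i$, all but an $\epsilon$-fraction of the agents use routes $P$ with $|\ell_P(f)-L_i^*|\le\epsilon\bar\ell^*$.
2. One can discard at most an $\epsilon$-fraction of every commodity so that the remaining flow, scaled up to the full demands, has potential at most $(1+\epsilon)\Phi^*$.

**Definition 2.** A state $f$ is *$\epsilon$-stable* if, in every commodity $i$, all but an $\epsilon$-fraction of the agents use routes $P$ with
$$\ell_P(f)\le\mathrm{dist}_i(f)+\epsilon\sum_jr_j\,\mathrm{dist}_j(f).$$

For one commodity, this says that almost everyone is within a factor $1+\epsilon$ of the best path in the entire network.

#### 1.1.4 Dynamics

Agents act concurrently in rounds, using the latencies at the beginning of the round. They know the graph but not the latency functions. They have no identifiers, no clock, and no memory besides their routes. A move is a *better response* if the new route is strictly faster than the old one under the current edge latencies.

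### 1.2 Summary of Results

Fix $\epsilon\in(0,1)$ and a number
$$M\ge\max\{1000,\ m,\ d+1,\ 1/\epsilon,\ 1/r_1,\dots,1/r_k\}.$$
Our main result, Theorem 11, says that $\mathrm{poly}(M)$ agents reach $\epsilon$-close states within $\mathrm{poly}(M)$ rounds, and that most of these states are also $\epsilon$-stable. The failure probability is exponentially small. There are two versions.

* **Selfish version.** Every move is a better response. The initial state must be spread out. It suffices that each agent starts on a random one of at most $m$ routes fixed for its commodity. The guarantee covers a window of polynomially many rounds.
* **Self-stabilizing version.** Agents also jump to one of these fixed routes with a small probability. The initial state is arbitrary, and the guarantee holds for each window after a polynomial waiting time.

Neither bound depends on the magnitudes of the latencies, not even logarithmically.

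The proof has three ingredients. First, we partition the routes of a commodity into at most $m$ *niches* and keep all niches inhabited. Any substantially faster path then gives a noticeable share of the agents an improving move, even if nobody uses that path (Lemma 6). Second, a few agents on extremely slow routes may dominate $\Phi$, so we truncate the latencies. A better response can raise the truncated potential, but the policy makes such moves negligible (Lemma 7). Third, the analysis lowers the truncation level as the process runs, at a total cost of at most $2m$ whatever the range of the latencies (Lemma 9).

The result has limitations compared with [11]. Agents take four samples and compare arrival times at an intermediate node. The polynomials have very large degree, which we have not tried to optimize. In the fluid limit, the bounds of [11] are polylogarithmic in $m$ when paths are short, whereas ours are not.

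Section 5 gives three lower bounds. They concern the use of a second route when building a new one, the spread start of the selfish version, and the restriction to networks.

### 1.3 Related Work

For a continuum of agents and one commodity, the policy of [11] approximates the potential in time polynomial in $d$, $1/\epsilon$, the path length, and the logarithms of $m$ and of several numerical parameters. From that paper we take the relative slope, the combination of imitation with exploration, and the comparison of the true change in potential with the change at frozen latencies.

The closest work on finite populations is by Ackermann, Berenbrink, Fischer and Hoefer [1]. In symmetric games, their imitation protocol quickly brings most agents close to the *average* latency, which says nothing about unused paths. Their exploration protocol samples strategies directly and yields convergence in the long run. Celis, Krafft and Vishnoi [6] and Lazarsfeld and Alistarh [14] study memoryless populations that choose from an explicit list of actions.

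Learning algorithms can handle exponentially many paths. See Blum, Even-Dar and Ligett [5], Vu, Antonakopoulos and Mertikopoulos [16], and Dadi et al. [7]. There the learner maintains numerical state for the whole network, and the bounds depend on the size or slope of the latencies. In the stateless algorithm of Awerbuch and Khandekar [3], one agent controls the entire fractional flow of a commodity. We know of no earlier polynomial bound for reaching approximate equilibria with respect to all paths when finitely many agents each hold only one route.

Our operators have precedents in evolutionary computation. Ahn and Ramakrishna [2] cross paths at common nodes. Doerr, Happ and Klein [9] and Dang et al. [8] analyze path crossover for all-pairs shortest paths with fixed weights, using a central archive with one slot per pair of nodes. Jansen and Wegener [13] proved an exponential advantage of crossover on specially constructed functions, and Sudholt [15] surveys ways of protecting niches. In our setting there is no archive, and the stored routes themselves cause congestion. Describing a path by its deviations from a tree is familiar from Eppstein [10]. The induction in Lemma 6 is that of the Bellman–Ford algorithm.

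## 2. THE SPLICING-REPLICATION POLICY

For each commodity $i$, fix an arbitrary spanning tree of $G_i$ directed towards $t_i$. Let $D_v$ be the tree path from $v$ to $t_i$. An edge of $G_i$ outside the tree is a *detour*.

**Definition 3.** The *routes* of commodity $i$ are the path $D_{s_i}$ and all walks $X\,a\,D_v$, where $a=(u,v)$ is a detour and $X$ is a simple $s_i$–$u$ path in $G_i$. We call $u$ the *pivot* of such a route and $X$ its *approach*. The routes with the same last detour $a$ form *niche $a$*. The path $D_{s_i}$ forms a niche by itself and has no pivot.

Each commodity has at most $m$ niches, and each niche contains a route. Fix an arbitrary *representative* of every niche. The policy has the parameters
$$0<\gamma\le M^{-101},\qquad\lambda=\gamma^5,\qquad\beta\in\{0,\gamma^{7/2}\}.$$

**Definition 4 (Splicing-replication policy).** In each round, each agent is independently active with probability $\lambda$. Consider an active agent on route $P$.

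With probability $\beta$ it *explores*, moving to the representative of a uniformly random niche of its commodity. Otherwise it samples four agents of its commodity, uniformly and with replacement. Let their routes be $Q,R_1,R_2,R_3$. We call the last three *witnesses*. The agent tosses a fair coin to choose one of two steps.

* **Splicing.** Suppose that $P$ has pivot $u$ and approach $X$, and that $Q$ visits $u$. Let $Y$ be the part of $Q$ up to its first visit to $u$. If $\ell_Y<\ell_X$ and $\ell_Y<\ell_{R_j}$ for $j=1,2,3$, replace $X$ by $Y$ with its cycles removed.
* **Replication.** If $\ell_Q<\ell_P$ and all three witnesses lie in the niche of $P$, move to $Q$.

In all other cases the agent keeps its route.

Splicing and replication are better responses, and splicing never changes an agent's niche. In replication, the witnesses make agents reluctant to leave a small niche. In splicing, they discourage copying an approach that takes longer than a typical complete trip.

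### 2.1 Survival of the Niches

From now on let
$$T=\lfloor\gamma^{-8}/100\rfloor,\qquad n\ge\gamma^{-22}.$$
The *share* $z_a$ of a niche $a$ is the fraction of its commodity that it holds. A state is *diverse* if all shares are at least $\gamma$.

**Fact 2.** *In a diverse state, $f_e\ge\gamma/M$ for every edge $e$.*

*Proof.* Let $e$ belong to $G_i$. It suffices to find a niche of commodity $i$ all of whose routes contain $e$. If $e$ is a detour, take niche $e$. Otherwise take any walk in $G_i$ from $s_i$ to the tail of $e$. If it contains no detour, then $e$ lies on $D_{s_i}$. If its last detour is $a=(u,v)$, then $e$ lies on $D_v$, and we take niche $a$. □

Call a round *typical* if, at its end, every load and every share is within $\lambda^2$ of its expectation given the state at the start of the round. In a typical round, loads change by at most $3\lambda$ and shares by at most $2\lambda$.

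**Lemma 3.** *Any $3T$ given rounds are all typical with probability at least $1-\exp(-\gamma^{21}n)$.*

*Proof.* Given the current state, a new load is a sum of $n$ independent terms in $[0,2/n]$. A new share is a sum of $r_in\ge n/M$ independent terms in $[0,1/(r_in)]$. By Hoeffding's inequality, each of them deviates by more than $\lambda^2$ with probability at most $2\exp(-2\lambda^4n/M)\le2\exp(-2\gamma^{21}n)$.

Since $k\le M$, there are at most $2M^2$ such quantities per round. The claim follows by a union bound, because $12M^2T\le\gamma^{-9}\le e^{1/\gamma}\le\exp(\gamma^{21}n)$. □

The rest of the convergence proof is a deterministic argument about typical rounds.

**Lemma 4.** *Suppose that the first $\tau$ rounds are typical. The resulting state is diverse in each of the following cases.*

*(a) $\beta=0$, all initial shares are at least $2\gamma$, and $\tau\le2T$.*

*(b) $\beta=\gamma^{7/2}$ and $\tau\ge T$.*

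*Proof.* An agent leaves its niche only by exploring, or by replicating with three witnesses from that niche. Hence a typical round changes a share $z$ by at least
$$\lambda\left(\beta/M-\beta z-z^4/2-\lambda\right).$$

(a) A share of at most $3\gamma$ loses at most $41\gamma^9$ in one round. A larger share is still above $2\gamma$ after the round. By induction, all shares are at least $2\gamma-41\gamma^9\tau\ge\gamma$.

(b) If $z\le2\gamma$, the bracket is at least $\gamma^{7/2}/(2M)-9\gamma^4\ge101\gamma^4$, so the share grows by at least $101\gamma^9$. A share above $2\gamma$ cannot fall below $\gamma$ in one round. Since $101\gamma^9T\ge\gamma$, every share reaches $\gamma$ within $T$ rounds and stays at least $\gamma$. □

## 3. PROGRESS AT A FIXED SCALE

For a *scale* $\theta>0$, define the *cost* functions and the *truncated potential*
$$c_e(x)=\min\{\ell_e(x)/\theta,\,1\},\qquad F_\theta(f)=\sum_e\int_0^{f_e}c_e(x)\,dx.$$
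The scale occurs only in the analysis. The functions $c_e$ again have relative slope $d$.

The cost $c_X$ of a walk is the sum of $c_e(f_e)$ over its edges, so a route costs at most $2M$. A walk is *cheap* if $c_X<1$, and *expensive* otherwise.

**Fact 5.** *Every walk satisfies $\ell_X\ge\theta c_X$, with equality if it is cheap. If $Y$ is cheap, then $\ell_Y<\ell_X$ is equivalent to $c_Y<c_X$. If $Y$ is expensive and $\ell_Y<\ell_X$, then $X$ is expensive.*

*Proof.* Truncation only lowers costs, and no edge of a cheap walk is truncated. This gives the first claim. Thus cheap walks have latency below $\theta$ and are ordered in the same way by cost and latency, while expensive walks have latency at least $\theta$. The other claims follow. □

Set
$$\kappa=M^{-7},\qquad\eta=M^{-24},\qquad\Delta=M^2\gamma^8.$$
Let $\delta_i$ be the least cost of an $s_i$–$t_i$ path in $G_i$, and let $\bar c_i$ be the average cost of the agents of commodity $i$. An agent of this commodity is *slow* if its cost is at least $\delta_i+\eta$. The state is *$\theta$-balanced* if less than an $\eta$-fraction of each commodity is slow.

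By Fact 1, $\sum_ir_i\bar c_i=\sum_ef_ec_e(f_e)\le MF_\theta(f)$. Consequently,
$$F_\theta(f)\le3\kappa\quad\Longrightarrow\quad\delta_i\le\bar c_i\le3M^{-5}\ \text{ for all }i.\tag{2}$$

### 3.1 Gains and Losses

Freeze the edge costs. Call an executed splice *sound* if $Y$ is cheap, and an executed replication *sound* if $Q$ is cheap. By Fact 5, a sound move lowers the mover's cost. An unsound move may raise it, by at most $2M$.

Draw $P,Q,R_1,R_2,R_3$ as the routes of five independent uniform agents of commodity $i$, and consider each of the two steps applied to them. Let $V_i$ be the expected decrease in cost from a sound splice plus the expected decrease from a sound replication. Other outcomes count as zero. Let
$$W_i=2M\bigl(\Pr[\text{unsound splice}]+\Pr[\text{unsound replication}]\bigr).$$

The first lemma shows how at most $m$ niches keep watch over all paths.

**Lemma 6.** *Let $f$ be diverse with $F_\theta(f)\le3\kappa$. If at least an $\eta$-fraction of commodity $i$ is slow, then $V_i\ge\gamma^2\eta^4/(8M)$.*

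*Proof.* Take a simple path $P^*$ of cost $\delta_i$. Let $a_1,\dots,a_q$ be its detours in order, where $0\le q\le M$. Let $u_j$ be the tail of $a_j$, put $u_{q+1}=t_i$, and let $\pi_j$ be the cost of $P^*$ up to $u_j$. With $\omega=\eta/(2M)$, consider the following statement for $1\le j\le q+1$.

> $(S_j)$ At least a $\gamma/2$-fraction of the commodity visits $u_j$ and first reaches it at cost at most $\pi_j+(j-1)\omega$.

All these cost bounds are at most $\delta_i+\eta/2$, which is less than $1$ by (2). Statement $(S_1)$ holds, because $D_{s_i}$ agrees with $P^*$ up to $u_1$ and has share at least $\gamma$. Hence one of two cases occurs.

*Case 1: for some $j\le q$, $(S_j)$ holds and $(S_{j+1})$ fails.* After its approach, every route of niche $a_j$ follows $P^*$ from $u_j$ to $u_{j+1}$. If its approach costs at most $\pi_j+j\omega$, it therefore first reaches $u_{j+1}$ at cost at most $\pi_{j+1}+j\omega$. As $(S_{j+1})$ fails, such routes hold less than a $\gamma/2$-fraction of the commodity. So, with probability at least $\gamma/2$, the route $P$ lies in niche $a_j$ and its approach satisfies $c_X>\pi_j+j\omega$.

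Independently, $Q$ is as in $(S_j)$ with probability at least $\gamma/2$, and all witnesses are slow with probability at least $\eta^3$. If all this happens, then $Y$ is cheap, $c_Y<c_X-\omega$, and $c_Y$ is less than the cost of every witness. By Fact 5 the splice is executed. It is sound and gains at least $\omega$, since removing cycles does not increase the cost. Thus
$$V_i\ge(\gamma/2)^2\eta^3\omega=\frac{\gamma^2\eta^4}{8M}.$$

*Case 2: $(S_{q+1})$ holds.* A route ends at its first visit to $t_i$. Hence $c_Q\le\delta_i+\eta/2$ with probability at least $\gamma/2$. Let $y_a\le z_a$ be the fraction of the commodity that is slow and lies in niche $a$. The probability that $P$ is slow and all witnesses lie in its niche is
$$\sum_ay_az_a^3\ge\sum_ay_a^4\ge\eta^4/M^3,$$
by convexity. When both events occur, a sound replication gains at least $\eta/2$. So $V_i\ge\gamma\eta^5/(4M^3)$, which suffices because $\gamma\le\eta/M^2$. □

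The second lemma shows that unsound moves are harmless, although the agents do not know $\theta$.

**Lemma 7.** *If $F_\theta(f)\le3\kappa$, then $W_i\le V_i/2$ for every commodity $i$.*

*Proof.* Let $p$ be the fraction of the commodity on expensive routes, and let $p_a$ be the part of it in niche $a$. By (2) and Markov's inequality, $p\le3M^{-5}$, and at least half of the commodity has cost at most $1/2$. The probability that $P$ is expensive and all witnesses lie in its niche is
$$Z=\sum_ap_az_a^3\ge\sum_ap_a^4\ge p^4/M^3.$$
If in addition $c_Q\le1/2$, a sound replication gains at least $1/2$. Therefore $V_i\ge Z/4$.

In an unsound replication, $Q$ is expensive, and so is $P$ by Fact 5. This has probability at most $pZ$. In an unsound splice, $Y$ is expensive, and by Fact 5 so are $X$ and the three witnesses. Then all five routes are expensive, which has probability $p^5\le M^3pZ$. Altogether,
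$$W_i\le2M(1+M^3)\,pZ\le12Z/M\le Z/8\le V_i/2.\qquad\square$$

### 3.2 The Effect of One Round

**Lemma 8.** *Suppose that a typical round leads from a diverse state $f$ with $F_\theta(f)\le3\kappa$ to a state $f'$. Then $F_\theta(f')\le F_\theta(f)+\gamma^8$. If $f$ is not $\theta$-balanced, then $F_\theta(f')\le F_\theta(f)-\Delta$.*

*Proof.* By Fact 1,
$$F_\theta(f')-F_\theta(f)\le\sum_ec_e(f_e)(f'_e-f_e)+\sum_e\frac{d\,(f'_e-f_e)^2}{2f_e}.$$
Since $|f'_e-f_e|\le3\lambda$, Fact 2 bounds the second sum by $5M^3\lambda^2/\gamma$.

The first sum exceeds its expectation by at most $M\lambda^2$. It equals the average change in an agent's cost at frozen edge costs. By Lemma 7, its expectation is at most
$$\lambda\Bigl(2M\beta-\frac{1-\beta}2\sum_ir_i(V_i-W_i)\Bigr)\le\lambda\Bigl(2M\beta-\frac18\sum_ir_iV_i\Bigr).$$
The positive terms add up to at most $\lambda(2M\gamma^{7/2}+M\gamma^5+5M^3\gamma^4)\le\lambda\gamma^3=\gamma^8$. This proves the first claim.

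If $f$ is not balanced, Lemma 6 applies to some commodity. Using $\gamma\le M^{-101}$, we get
$$\frac\lambda8\sum_ir_iV_i\ge\frac{\gamma^7\eta^4}{64M^2}=\frac{\gamma^7M^{-98}}{64}\ge\frac{M^3\gamma^8}{64}\ge\Delta+\gamma^8.\qquad\square$$

## 4. CONVERGENCE

### 4.1 Descending Through the Scales

Lemma 8 applies only at scales where the truncated potential is already small. Initially such a scale may be arbitrarily far above the one we need. Put
$$\theta^*=\Phi^*/\kappa,\qquad\xi=4M\eta=4M^{-23}.$$

**Lemma 9.** *Let $f^0,\dots,f^{2T}$ be consecutive diverse states joined by typical rounds. Then $F_{\theta^*}(f^\tau)\le\kappa+\xi$ for $T\le\tau\le2T$. Moreover, at most $\epsilon T$ of the states $f^T,\dots,f^{2T-1}$ are not $\theta^*$-balanced.*

*Proof.* Let $\theta\ge\theta^*$, so that $F_\theta(f^*)\le\Phi^*/\theta\le\kappa$. If $f$ is $\theta$-balanced, convexity of $F_\theta$ gives
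$$F_\theta(f)-F_\theta(f^*)\le\sum_ec_e(f_e)(f_e-f_e^*)\le\sum_ir_i(\bar c_i-\delta_i)\le\eta+2M\eta.$$
So a balanced state has $F_\theta(f)\le\kappa+3M\eta$. Together with Lemma 8, this shows for every $\theta\ge\theta^*$ and $\tau<2T$ that
$$F_\theta(f^\tau)\le3\kappa\quad\Longrightarrow\quad F_\theta(f^{\tau+1})\le\max\{F_\theta(f^\tau)-\Delta,\ \kappa+\xi\}.\tag{3}$$

To measure the price of lowering the scale, define
$$H(\theta)=\sum_e\int_0^2\min\{\ell_e(x)/\theta,\,1\}\,dx.$$
This function is continuous and non-increasing, with values in $[0,2m]$. Lowering the scale does not decrease any integrand, and all loads are at most $2$. Hence every state $f$ satisfies
$$F_{\theta'}(f)-F_\theta(f)\le H(\theta')-H(\theta)\qquad\text{for }\theta'\le\theta.\tag{4}$$

Choose $\theta_0\ge\theta^*$ so large that $F_{\theta_0}(f^0)\le3\kappa$. Given $\theta_\tau$, put $\theta_{\tau+1}=\theta^*$ if $H(\theta^*)\le H(\theta_\tau)+\Delta$. Otherwise choose $\theta_{\tau+1}\in[\theta^*,\theta_\tau]$ with $H(\theta_{\tau+1})=H(\theta_\tau)+\Delta$. By (3), (4) and induction,
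$$F_{\theta_{\tau+1}}(f^{\tau+1})\le\max\{3\kappa-\Delta,\ \kappa+\xi\}+\Delta\le3\kappa.$$

The scale reaches $\theta^*$ within $\lceil2M/\Delta\rceil$ rounds. By (3), after at most $\lceil2\kappa/\Delta\rceil$ further rounds we have $F_{\theta^*}\le\kappa+\xi$, and this persists. The total number of rounds is at most $3M/\Delta=3\gamma^{-8}/M\le T$.

Finally, let $U$ be the number of unbalanced states among $f^T,\dots,f^{2T-1}$. Lemma 8 gives
$$0\le F_{\theta^*}(f^{2T})\le3\kappa+T\gamma^8-U\Delta.$$
Since $3\kappa\le1/101\le T\gamma^8$, we obtain $U\le2T/M^2\le\epsilon T$. □

### 4.2 From the Truncated Potential to Latencies

**Lemma 10.** *A state $f$ with $F_{\theta^*}(f)\le\kappa+\xi$ is $\epsilon$-close. If it is also $\theta^*$-balanced, then it is $\epsilon$-stable.*

*Proof.* We work at the scale $\theta=\theta^*$. Put $\delta_i^*=L_i^*/\theta$ and $c_e^*=c_e(f_e^*)$, and let $c_P^*$ be the sum of the $c_e^*$ along $P$.

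By (1), $\delta_i^*\le M^2\kappa=M^{-5}$. So no edge used by $f^*$ is truncated, and $F_\theta(f^*)=\kappa$. Every route of commodity $i$ has $c_P^*\ge\min\{\ell_P(f^*)/\theta,1\}\ge\delta_i^*$, and $c_P^*=\delta_i^*$ on the paths used by $f^*$. Let $\mathbb E$ denote the average over all agents, with $P$ the agent's route in $f$ and $i$ its commodity. Then
$$\xi\ge F_\theta(f)-F_\theta(f^*)=\mathbb E[c_P^*-\delta_i^*]+\sum_eB_e,\qquad B_e=\int_{f_e^*}^{f_e}(c_e(x)-c_e^*)\,dx.\tag{5}$$
All terms on the right are non-negative.

*Latencies.* Let $g_e=|c_e(f_e)-c_e^*|$. We claim that $B_e\ge g_e^2f_e/(4d)$, and may assume $f_e,g_e>0$. By Fact 1, $|c_e(x)-c_e^*|\ge g_e/2$ whenever $|x-f_e|\le g_ef_e/(2d)$. In particular $f_e^*$ lies outside this interval. Half of the interval therefore lies between $f_e^*$ and $f_e$, which proves the claim.

By (5) and the Cauchy–Schwarz inequality,
$$\mathbb E|c_P-\delta_i^*|\le\xi+\sum_ef_eg_e\le\xi+\sqrt{2M\cdot4M\xi}\le M^{-10}.$$
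Within one commodity the average is thus at most $M^{-9}$. By Markov's inequality, all but a $1/M$-fraction of its agents have $|c_P-\delta_i^*|\le M^{-8}$. Their routes are cheap, so multiplying by $\theta$ gives
$$|\ell_P(f)-L_i^*|\le\Phi^*/M\le\epsilon\bar\ell^*.\tag{6}$$

*Potential.* Discard the agents on expensive routes. By (2), they form at most a $3M^{-5}$-fraction of each commodity. The others use only edges with $\ell_e(f_e)<\theta$, so their flow has potential at most $\theta F_\theta(f)\le(1+4M^{-16})\Phi^*$.

Restoring the demands multiplies each load by at most $\sigma=(1-3M^{-5})^{-1}$. It therefore multiplies the potential by at most $\sigma^{d+1}\le(1-3M^{-4})^{-1}$. The result is at most $(1+\epsilon)\Phi^*$, so $f$ is $\epsilon$-close.

*Stability.* Suppose that $f$ is balanced. By (2) and Fact 5, $\mathrm{dist}_i(f)=\theta\delta_i$. An agent that is not slow has a cheap route, and hence
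$$\ell_P(f)<\mathrm{dist}_i(f)+\eta\theta=\mathrm{dist}_i(f)+M^{-17}\Phi^*.\tag{7}$$
Since $\eta+1/M<1$, every commodity has an agent satisfying both (6) and (7). Thus $\mathrm{dist}_i(f)\ge L_i^*-\Phi^*/2$ for all $i$, and (1) yields $\sum_jr_j\,\mathrm{dist}_j(f)\ge\Phi^*/2$. Now (7) shows that $f$ is $\epsilon$-stable. □

### 4.3 The Main Theorem

**Theorem 11.** *Consider a directed multi-commodity network whose latency functions have relative slope $d$, with $\Phi^*>0$. Let $M$ be as in Section 1.2, let $0<\gamma\le M^{-101}$, and let $T=\lfloor\gamma^{-8}/100\rfloor$. Suppose that $n\ge\gamma^{-22}$ agents follow the splicing-replication policy, producing states $f^0,f^1,\dots$. Assume one of the following.*

*(a) (Selfish version.) $\beta=0$ and $\tau_0=T$. Either all initial shares are at least $2\gamma$, or each agent starts independently on the representative of a uniformly random niche.*

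*(b) (Self-stabilizing version.) $\beta=\gamma^{7/2}$, the initial state is arbitrary, and $\tau_0\ge2T$ is arbitrary.*

*Then, with probability at least $1-\exp(-\gamma^{21}n)$, all of the states $f^{\tau_0},\dots,f^{\tau_0+T-1}$ are $\epsilon$-close, and all but at most $\epsilon T$ of them are $\epsilon$-stable.*

*Proof.* (a) The estimate in Lemma 3 also applies to the random initialization, viewed as one extra round. If that round is typical, all shares are at least $1/M-\lambda^2\ge2\gamma$. So, with the stated probability, the initial shares are at least $2\gamma$ and the first $2T$ rounds are typical. By Lemma 4(a), the states $f^0,\dots,f^{2T}$ are diverse. Apply Lemmas 9 and 10.

(b) With the stated probability, the $3T$ rounds following state $f^{\tau_0-2T}$ are typical. Lemma 4(b), applied from that state, shows that $f^{\tau_0-T},\dots,f^{\tau_0+T}$ are diverse. Apply Lemmas 9 and 10 to these states. □

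With $\gamma=M^{-101}$, any $n\ge M^{2222}$ suffices and $T<M^{808}$. The number of rounds does not grow with $n$.

*Remark.* If only complete routes can be compared, an additive guarantee remains. Let an agent splice exactly when the resulting route is faster than its own. Put $\ell_{\max}=\max_e\ell_e(1)$ and $\theta=2M\ell_{\max}/\kappa$. Then every route costs at most $\kappa$, so $F_\theta\le\kappa$ in every state, and every splice or replication lowers the mover's cost. The splices used in Lemma 6 are still executed. Hence Lemmas 3, 4 and 8 and the final count in Lemma 9 apply at this scale. With the probability stated in Theorem 11, in all but $\epsilon T$ states of the window, all but an $\epsilon$-fraction of every commodity are within $\eta\theta\le\epsilon\ell_{\max}$ of a shortest path.

## 5. LOWER BOUNDS

All instances in this section have one commodity and constant latencies.

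The *layered network* with parameters $h,w$ consists of a source, $h$ layers of $w$ nodes, and a sink. It has all edges from the source to the first layer, from each layer to the next, and from the last layer to the sink. Choose one *hidden* node in each layer, uniformly and independently. The latencies are as follows.

* The edge from the source to the first hidden node has latency $1$. All other edges leaving the source have latency $2$.
* An edge between two layers has latency $1$ if exactly one of its endpoints is hidden.
* All remaining edges have latency $0$.

The *hidden path* through the hidden nodes has latency $1$, and every other path has latency at least $2$. Thus, for $\epsilon<1$, a state can be $\epsilon$-close or $\epsilon$-stable only if some agent uses the hidden path. A path through $j$ hidden nodes has integer latency at most $2+2j$.

Probabilities below include the choice of the hidden nodes. By averaging, each bound also holds for some fixed choice.

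### 5.1 Improving One Route at a Time Is Slow

A *one-parent process* builds a pool of paths in $N$ trials. Trial $\tau$ is of one of two types. A *fresh* trial adds a path drawn from a distribution $\mu_\tau$. A *mutation* selects a path $P$ from the pool, draws a path from a distribution $\nu_{\tau,P}$, and adds it only if it is strictly faster than $P$. The distributions must not depend on the latencies. The choice of trial types and parents is unrestricted.

This covers any latency-independent initialization, static exploration, the copying of whole routes, and oblivious rerouting steps that are accepted only if they beat the route they modify. In particular it covers the policy of [11], run from such an initialization with $n$ agents for $\tau$ rounds, with $N=n(\tau+1)$. It also covers our policy without splicing.

**Theorem 12.** *Let $h\ge4$ and $w=2h$, so that $m\le4h^3$. A one-parent process with $N\le2^{\lfloor\sqrt h\rfloor-2}$ trials finds the hidden path with probability at most $1/2$. Thus $2^{\Omega(m^{1/6})}$ trials are necessary.*

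*Proof.* Draw in advance one sample from every $\mu_\tau$ and from every $\nu_{\tau,P}$. These samples are independent of the hidden nodes.

Put $j=\lfloor\sqrt h\rfloor$. A fixed path contains at least $j$ hidden nodes with probability at most $\binom hjw^{-j}\le2^{-j}$. So, with probability at least $3/4$, all $N$ fresh samples have latency at most $2j$. Every accepted mutation lowers the latency by at least $1$. On this event, every path in the pool therefore arises from a fresh sample by at most $2j-1$ mutations.

Now consider all paths obtainable from the samples by at most $2j-1$ mutations, accepted or not. This set is independent of the hidden nodes, and its size is at most $(N+1)^{2j}\le2^{2j^2}\le4^h$. It contains the hidden path with probability at most $4^h/(2h)^h\le1/16$. The success probability is at most $1/4+1/16$. □

### 5.2 Selfish Agents Need a Spread Start

Take the layered network with $w=2$ and add a direct edge of latency $2$ from source to sink. Then $m=4h+1$.

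**Theorem 13.** *Suppose that all $n$ agents start on the direct edge and make only better responses. Suppose also that an agent obtains at most $b$ bits about the latencies in each round and retains none of them. Then the probability that anyone moves within $\tau$ rounds is at most $n\tau\,2^{b-h}$.*

*Proof.* Fix the agents' random choices. As long as nobody has moved, the decision of a given agent in a given round is a function of at most $b$ bits. Hence the first move leads into a set of at most $n\tau2^b$ paths that does not depend on the hidden nodes. The only better response is the hidden path, which is uniform among $2^h$ paths. □

### 5.3 General Strategy Spaces

The model of [11] allows any family $\mathcal P$ of subsets of $m$ resources as the strategy space. Let $N=|\mathcal P|$. For a positive integer $K$, call a policy *$K$-local* if it has the following properties.

* An agent has a state of at most $K\log N$ bits, which determines its strategy. Its initial state is computed from its index and at most $K\log N$ random bits.
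* In a round, an agent reads the states of at most $K$ uniformly random agents, uses at most $K\log N$ random bits, and asks for the latencies of at most $K$ sets of resources.
* All these computations, and the choice of the numbers $n$ of agents and $\tau\ge1$ of rounds, are made by a fixed algorithm that has access to $\mathcal P$ and runs in time $N^K$.

Such an agent can store several strategies and has time to inspect all of $\mathcal P$.

We use the following consequence of the randomized Strong Exponential Time Hypothesis, due to Williams [18] together with the sparsification lemma [12]. *For every $\zeta>0$ there is a $\rho'$ such that no bounded-error randomized algorithm solves the following problem in time $O(S^{2-\zeta})$: given two lists $\mathcal A,\mathcal B$ of $S$ subsets of a universe of size $\rho'\log S$, decide whether some $A\in\mathcal A$ and $B\in\mathcal B$ are disjoint.* The proof below uses the standard device of splitting one list into small groups to pay for preprocessing.

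**Theorem 14.** *Assume the randomized Strong Exponential Time Hypothesis. For all $K$ and $\alpha\in(0,1)$ there is a $\rho$ such that no $K$-local policy with $n\tau\le N^{1-\alpha}$ achieves the following on all sufficiently large instances with $m\le\rho\log N$, resource latencies in $\{0,1\}$, and positive minimum strategy latency: with probability at least $2/3$, within $\tau$ rounds some agent uses a strategy of latency less than twice the minimum.*

Since $N\ge2^{m/\rho}$ on these instances, $n$ and $\tau$ cannot both be polynomial in $m$.

*Proof.* Suppose that for some $K$ and $\alpha$ such a policy exists for every $\rho$. For large $N$ we have $m+1\le N$. A step of an agent then has at most $N^{K(K+1)}\cdot N^K\cdot N^K$ possible inputs, counting states, random bits and answers to queries. So, for a given $\mathcal P$, the entire behavior of an agent can be tabulated in time $O(N^C)$, where $C\ge1$ depends only on $K$. The table does not depend on the latencies.

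Given $\mathcal A$ and $\mathcal B$, put $N=\lceil S^{1/(2C)}\rceil$. If $\mathcal A$ has fewer than $N$ distinct sets, test each of them against all of $\mathcal B$. Otherwise cover $\mathcal A$ by $O(S/N)$ groups of $N$ distinct sets. Turn each group into a strategy space by adding one common resource of latency $1$ to all its sets. Then $m\le\rho\log N$ for $\rho=2C\rho'+1$. Tabulate the policy for each group.

For each group and each $B\in\mathcal B$, give latency $1$ to the elements of $B$ and latency $0$ to the other elements of the universe. Simulate the population by table lookups, and test every strategy that occurs for disjointness from $B$. This takes time $N^{1-\alpha}\,\mathrm{polylog}\,S$.

If the group contains a set disjoint from $B$, the minimum latency is $1$. With probability at least $2/3$ the simulation then finds a strategy of latency below $2$, and hence a disjoint pair. There are no false positives. Up to polylogarithmic factors, the total time is
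$$\frac SN\left(N^C+S\,N^{1-\alpha}\right)=O\!\left(S^{3/2}+S^{2-\alpha/(2C)}\right).$$
This is $O(S^{2-\zeta})$ for $\zeta=\alpha/(4C)$, which does not depend on $\rho'$. This contradicts the hypothesis. □

## 6. OPEN PROBLEMS

Our exponents come from a chain of generous separations between parameters. Does a population of nearly linear size in $m$ suffice for fixed $d$, $\epsilon$ and demands?

With end-to-end comparisons alone we obtained only an additive guarantee. Can memoryless agents with this weaker feedback achieve the relative error of Theorem 11, again independently of the magnitudes of the latencies?

Theorem 11 covers paths, while Theorem 14 conditionally excludes arbitrary set systems. Which strategy spaces in between can be explored by polynomially many selfish memoryless agents? Perfect matchings are a natural first case.

## 7. REFERENCES

[1] H. Ackermann, P. Berenbrink, S. Fischer, and M. Hoefer. Concurrent imitation dynamics in congestion games. In *Proc. PODC*, 2009. arXiv:0808.2081.

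[2] C. W. Ahn and R. S. Ramakrishna. A genetic algorithm for shortest path routing problem and the sizing of populations. *IEEE Trans. Evolutionary Computation*, 6(6), 2002.

[3] B. Awerbuch and R. Khandekar. Greedy distributed optimization of multi-commodity flows. In *Proc. PODC*, 2007.

[4] M. Beckmann, C. B. McGuire, and C. B. Winsten. *Studies in the Economics of Transportation*. Yale University Press, 1956.

[5] A. Blum, E. Even-Dar, and K. Ligett. Routing without regret. *Theory of Computing*, 6:179–199, 2010.

[6] L. E. Celis, P. M. Krafft, and N. K. Vishnoi. A distributed learning dynamics in social groups. In *Proc. PODC*, 2017.

[7] L. Dadi, I. Panageas, S. Skoulakis, L. Viano, and V. Cevher. Polynomial convergence of bandit no-regret dynamics in congestion games. arXiv:2401.09628, 2024.

[8] D.-C. Dang, A. Neumann, F. Neumann, A. Opris, and D. Sudholt. Theoretical analysis of quality diversity algorithms for a classical path planning problem. arXiv:2412.11446, 2024.

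[9] B. Doerr, E. Happ, and C. Klein. Crossover can provably be useful in evolutionary computation. *Theoretical Computer Science*, 425, 2012.

[10] D. Eppstein. Finding the $k$ shortest paths. *SIAM J. Computing*, 28(2), 1998.

[11] S. Fischer, H. Räcke, and B. Vöcking. Fast convergence to Wardrop equilibria by adaptive sampling methods. In *Proc. STOC*, 2006.

[12] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Computer and System Sciences*, 63(4), 2001.

[13] T. Jansen and I. Wegener. Real royal road functions: where crossover provably is essential. *Discrete Applied Mathematics*, 149, 2005.

[14] J. Lazarsfeld and D. Alistarh. Simple opinion dynamics for no-regret learning. arXiv:2306.08670.

[15] D. Sudholt. The benefits of population diversity in evolutionary algorithms: a survey of rigorous runtime analyses. arXiv:1801.10087, 2018.

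[16] D. Q. Vu, K. Antonakopoulos, and P. Mertikopoulos. Routing in an uncertain world: adaptivity, efficiency, and equilibrium. arXiv:2201.02985, 2022.

[17] J. G. Wardrop. Some theoretical aspects of road traffic research. *Proc. Institution of Civil Engineers, Part II*, 1:325–378, 1952.

[18] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348, 2005.
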